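\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Z}{{\mathbb Z}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\MIP}{{\rm (MIP)}}
\newcommand{\efeas}{e_{\rm feas}}
\newcommand{\eopt}{e_{\rm opt}}
\newcommand{\Walk}{{\rm WALK}}
\newcommand{\boproof}{\textbf{Proof.} }
\newcommand{\eoproof}{\hspace*{\fill} $\square$ \vspace{5pt}}

\begin{document}
\setlength{\parindent}{0pt}
\setlength{\parskip}{2ex plus 0.4ex minus 0.4ex}

\title{Optimizing over $N$-fold $4$-block decomposable mixed-integer programs: a polynomial-time algorithm and matching lower bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hemmecke, K\"oppe and Weismantel proved that $N$-fold $4$-block decomposable integer programs with fixed blocks are solvable in polynomial time, and these programs were recently shown to be fixed-parameter tractable. We extend polynomial solvability to mixed-integer programs and determine the degree of the polynomial up to a constant factor. Suppose that $p$ first-stage variables are continuous, that $r$ linking constraints contain continuous second-stage variables, and that $m=\min\{p,r\}$. Up to logarithmic factors, we decide feasibility with $O(N^{1+m(m+1)})$ operations and optimize with $O(N^{1+m(m+1)+r})$ operations; for $m=0$ both take near-linear time. The objective may be linear, or separable convex with integer breakpoints. Under the Exponential Time Hypothesis, both exponents have the right order for all $p\geq1$ and $r$. In particular, the optimal degree for $k\times k$ blocks is $\Theta(k^2)$. With a single continuous first-stage variable, feasibility is still fixed-parameter tractable, whereas linear optimization is W[1]-hard.
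\end{abstract}

\section{Introduction}

Consider a system $Hz=b$, $l\leq z\leq u$ with integer data in which some, but not necessarily all, of the variables must take integer values. Call a solution \emph{basic} if the columns of $H$ that belong to its non-integer components are linearly independent. A linear objective always attains its minimum at a basic solution. The fractional parts of basic solutions lie in a finite set that depends only on $H$, and this set measures how far the problem is from a pure integer program. If its members have a small common denominator, then scaling removes the continuous variables altogether.

We study this set, and the resulting optimization problem, for the $N$-fold $4$-block matrices
\[
H=\begin{pmatrix}
C&D_1&\cdots&D_N\\
B_1&A_1&&\\
\vdots&&\ddots&\\
B_N&&&A_N
\end{pmatrix},
\]
where $A_i\in\Z^{d_A\times n_A}$, $B_i\in\Z^{d_A\times n_B}$, $C\in\Z^{d_C\times n_B}$ and $D_i\in\Z^{d_C\times n_A}$. We write $z=(x,y_1,\ldots,y_N)$ and split $b,l,u$ into parts with indices $0,1,\ldots,N$ accordingly. The components of $x$ are the \emph{first-stage} variables, the \emph{bricks} $y_i$ consist of \emph{second-stage} variables, and the first $d_C$ rows are the \emph{linking} rows.

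Pure integer programs with these matrices are by now well understood. Hemmecke, K\"oppe and Weismantel \cite{HKW10} introduced them with identical blocks. For fixed blocks they gave polynomial-time algorithms for feasibility and linear optimization, and later for separable convex minimization \cite{HKW14}. The degree of the polynomial was lowered in \cite{CKXS,OPW,LL}. Finally, building on work of Ligthart \cite{Lig}, Jansen, Ohnesorge and Wambsganz \cite{JOW} and Kouteck\'y, Lassota and Ligthart \cite{KLL} proved fixed-parameter tractability. The running time in \cite{KLL} is near-linear in $N$.

Much less is known when continuous variables are present. Brand, Kouteck\'y and Ordyniak \cite{BKO} solved $N$-fold and two-stage stochastic mixed-integer programs by showing that their denominators are bounded independently of $N$. They also showed that this fails for $4$-block matrices, and they pointed out that scaling does not give a polynomial-time algorithm even for fixed blocks \cite[Lemma 1 and Remark 2]{BKO}. To our knowledge, no such algorithm has been given since. The following example shows the difficulty.

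{\bf Example.} Let $x\in[0,1]$ be continuous. Let brick $i$ contain a binary variable $s_i$ and a continuous variable $\pi_i\geq0$ with $\pi_i\leq s_i$, $\pi_i\leq x$ and $\pi_i\geq s_i+x-1$. These inequalities \cite{McC} say that $\pi_i=s_ix$. Hence the linking row $\sum_i\pi_i=1$ is the nonlinear equation $x\cdot\sum_is_i=1$. The feasible values of $x$ are $1,1/2,\ldots,1/N$, and their common denominator is exponential in $N$. \eoproof

Given a set $J$ of indices and integer vectors $b,l,u$, we wish to solve
\[
\MIP:\qquad\min\Big\{f(z)=\sum_jf_j(z_j):\ Hz=b,\ l\leq z\leq u,\ z_j\in\Z\text{ for }j\in J\Big\}.
\]
Each $f_j:\R\to\R$ is convex, and for $j\notin J$ it is affine between consecutive integers. This covers all linear objectives and puts no restriction on the convex functions of the integer variables. An oracle returns $f_j(t)$ for $t\in\Z$. An \emph{operation} is an arithmetic operation, a comparison, a rounding or an oracle call.

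Let $k$ be the largest of $d_A,d_C,n_A,n_B$. Let $\Delta\geq1$ bound the absolute values of the entries of $H$, except those in the columns of integer first-stage variables, which may be arbitrary. Put $L=\log(2+N+\|u-l\|_\infty)$. The degree of our running time depends on only two numbers:
\begin{itemize}
\item $p$, the number of continuous first-stage variables, and
\item $r$, the number of linking rows in which a continuous second-stage variable has a nonzero coefficient.
\end{itemize}
We set
\[
m=\min\{p,r\},\qquad \efeas=m(m+1),\qquad
\eopt=\begin{cases}m(m+1)+r&\text{if }p\geq1,\\0&\text{if }p=0.\end{cases}
\]

\begin{theorem}\label{thm:main}
There is a computable function $g$ for which the following hold.
\begin{itemize}
\item[(a)] One can find a feasible solution of $\MIP$, or decide that there is none, with $g(k,\Delta)\,N^{1+\efeas}L^{O(1)}$ operations.
\item[(b)] If $\MIP$ is feasible, one can find an optimal solution with $g(k,\Delta)\,N^{1+\eopt}L^{O(1)}$ operations.
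\end{itemize}
\end{theorem}

Thus the polynomiality theorem of \cite{HKW10} holds for an arbitrary set of integer variables. For pure integer programs we have $p=r=0$ and recover the bound of \cite{KLL}, whose algorithm we use as a subroutine. Fixed-parameter tractability extends to optimization whenever $r$ is constant, and to feasibility whenever $p$ or $r$ is constant.

Our second theorem shows that it extends no further, and that the terms $m^2$ and $r$ in the exponents are both needed. By a \emph{fixed family} we mean the programs in which $A_i=A$, $B_i=B$, $D_i=D$ and $C$ are fixed matrices with entries in $\{0,\pm1\}$, the positions of the integer variables are fixed and are the same in all bricks, $f$ is linear, and all numbers in the input are integers of size $O(N^2)$. ETH denotes the Exponential Time Hypothesis \cite{IPZ}.

\begin{theorem}\label{thm:lower}
If ETH holds, then there are constants $\varepsilon>0$ and $e_0$ such that (a) and (b) hold for all $p$ and $r$. Part (c) is unconditional.
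\begin{itemize}
\item[(a)] If $\efeas\geq e_0$, there is a fixed family, with parameters at most $p$ and $r$, whose feasibility cannot be decided in time $O(N^{\varepsilon\efeas})$.
\item[(b)] If $\eopt\geq e_0$, there is a fixed family, with parameters at most $p$ and $r$, that cannot be solved to optimality in time $O(N^{\varepsilon\eopt})$. It has at most $r$ linking rows in total, and all its block dimensions are $O(r)$.
\item[(c)] For $\Delta=1$ and parameter $k$, feasibility is W[1]-hard, and linear optimization is W[1]-hard even if $p=1$.
\end{itemize}
\end{theorem}

Taking $p=r$ in (b), we see that under ETH the best possible degree for $k\times k$ blocks is $\Theta(k^2)$.

The integrality of the data and of the breakpoints cannot be dropped; see \cite{BKLO} for hardness results of this kind. Indeed, for rational $0<a_i<1$ and binary $s_i$, the constraints $0\leq y_i\leq a_i$ and $a_i-1\leq y_i-s_i\leq0$ force $y_i=a_is_i$. The single linking row $\sum_iy_i=1$ then expresses Subset Sum. The fractional bounds can also be replaced by convex penalties with fractional breakpoints.

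Theorem \ref{thm:main} rests on a description of the fractional parts of basic solutions. Rounding is applied componentwise.

\begin{theorem}\label{thm:list}
For a computable function $g$, one can construct with $g(k,\Delta)N^{m(m+1)}$ operations a list of pairs $(\varphi,Q)$ with the following properties. In each pair, $Q\leq g(k,\Delta)N^m$ is a positive integer, $\varphi\in[0,1)^{n_B}$ vanishes on the integer variables, and $Q\varphi$ is integral. For every basic solution $z=(x,y_1,\ldots,y_N)$ of $\MIP$, the list contains a pair such that $x-\lfloor x\rfloor=\varphi$ and $Qz$ is integral.
\end{theorem}

Scaling by $Q$ would put large entries into the diagonal blocks, which is the obstacle noted in \cite{BKO}. Instead, we sort the bricks into boundedly many classes and keep only the sum of the fractional parts in each class. All large coefficients then occur in first-stage columns, where they do no harm. For the lower bounds we show that $O(m)$ linking rows suffice to multiply two $m\times m$ matrices of integer unknowns.

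Section \ref{sec:app} gives two applications, and Section \ref{sec:proofs} contains the proofs.

\section{Applications}\label{sec:app}

Both applications in \cite{HKW10} require every variable to be integer. We remove this requirement.

\subsection{Dominance constraints with mixed-integer recourse}

Gollmer, Gotzes and Schultz \cite{GGS} model second-order stochastic dominance constraints by a mixed-integer program. For $N$ equally likely data scenarios and $K$ benchmark scenarios, it minimizes a linear function of $x\in X$ subject to
\[
c^\intercal x+q^\intercal y_{ij}-a_j\leq v_{ij},\qquad Tx+Wy_{ij}=h_i,\qquad \sum_{i=1}^Nv_{ij}\leq N\bar a_j
\]
for $i\leq N$ and $j\leq K$. Here $X$ is a polyhedron with possible integrality conditions, the recourse vectors $y_{ij}\geq0$ are mixed-integer, and the variables $v_{ij}\geq0$ are continuous.

\begin{corollary}
Fix $K$, the integer data $T,W,c,q$, and an integer constraint matrix for $X$. Suppose that $a_j$, $N\bar a_j$, $h_i$ and the right-hand side for $X$ are integral, and that all variables have integer bounds. Then the program can be solved with $N^{(K+1)^2}L^{O(1)}$ operations. If $x$ is required to be integral, then $NL^{O(1)}$ operations suffice.
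\end{corollary}

\boproof
Let brick $i$ consist of $y_{ij}$ and $v_{ij}$ for all $j$. Repeat the constraints of $X$ in every brick, and place all slack variables in the second stage. There are $K$ linking rows, so $1+\eopt\leq(K+1)^2$. If $x$ is integral, then $p=0$. Now apply Theorem \ref{thm:main}(b). \eoproof

\subsection{Two coupled families of blocks}

Corollary 3 of \cite{HKW10} concerns the systems
\[
Ax_i+B\sum_{j=1}^Ny_j=b_i,\qquad D\sum_{j=1}^Nx_j+Cy_i=b_i'\qquad(i=1,\ldots,N)
\]
with fixed $A,B,C,D$. As in that paper, take the two sums as first-stage variables and the pairs $(x_i,y_i)$ as bricks. Suppose that $t$ components of the sums have a continuous summand, and declare the other components integer. Then $p=r=t$, and Theorem \ref{thm:main} solves the mixed-integer problem with $N^{(t+1)^2}L^{O(1)}$ operations. This includes the stochastic multi-commodity flow problem of \cite{HKW10} on a fixed network when divisible and indivisible commodities are shipped together.

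\section{Proof of main results}\label{sec:proofs}

We call a quantity \emph{bounded} if its absolute value is at most a computable function of $k$ and $\Delta$. The letter $g$ stands for such a function and may grow from one occurrence to the next. We write $[n]=\{1,\ldots,n\}$.

\subsection{Fractional parts of basic solutions}

\begin{lemma}\label{lem:basic}
If $\MIP$ is feasible, then it has a basic optimal solution.
\end{lemma}

\boproof
By compactness there is an optimal solution $z'$. Every point of the polytope $\{z:Hz=b,\ \lfloor z'\rfloor\leq z\leq\lceil z'\rceil\}$ is feasible, and $f$ is affine on it. Hence some vertex is optimal. The non-integer components of this vertex lie strictly between their bounds, so their columns are linearly independent. \eoproof

For the rest of this subsection fix a basic solution $z$, and put $z-\lfloor z\rfloor=(\varphi,\theta_1,\ldots,\theta_N)$. Delete the zero components of this vector and the corresponding columns of $H$, keeping the names of all vectors and blocks. The reduced matrix $H$ has independent columns and entries of absolute value at most $\Delta$. It has $p'\leq p$ first-stage columns.

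Let $C'$ and $D_i'$ consist of the $r$ linking rows from the definition of $r$, and let $C''$ consist of the other rows of $C$. In those other rows, each reduced $D_i$ is zero. Since $b$ and $\lfloor z\rfloor$ are integral, so are the vectors
\begin{equation}\label{eq:rho}
C''\varphi,\qquad \rho_0:=C'\varphi+\sum_iD_i'\theta_i,\qquad \rho_i:=B_i\varphi+A_i\theta_i .
\end{equation}
Call brick $i$ \emph{rigid} if the reduced block $A_i$ has independent columns.

\begin{lemma}\label{lem:rigid}
At most $r$ bricks are not rigid.
\end{lemma}

\boproof
For every non-rigid brick choose $0\neq w_i\in\ker A_i$. A linear dependence among the vectors $D_i'w_i\in\R^r$ would give a nonzero vector in $\ker H$. \eoproof

We now eliminate the second-stage variables from (\ref{eq:rho}). Only $r$ of the resulting relations have coefficients that grow with $N$.

\begin{lemma}\label{lem:elim}
There are a bounded integer $\gamma\geq1$ and a nonsingular matrix $G\in\Z^{p'\times p'}$ such that $G\varphi$ is integral, all entries of $G$ have absolute value at most $\gamma N$, and all but at most $m$ rows have entries of absolute value at most $\gamma$.
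\end{lemma}

\boproof
Let $A_i^+$ be the Moore--Penrose inverse of $A_i$. It is rational and satisfies $A_iA_i^+A_i=A_i$. Put $\Pi_i=I-A_iA_i^+$. Let $U=\sum_iD_i'\ker A_i\subseteq\R^r$, and let $\Pi$ be the orthogonal projection onto $U^\perp$. Define
\[
F=\Pi\Big(C'-\sum_iD_i'A_i^+B_i\Big).
\]
We have $\Pi_iA_i=0$ and $\theta_i-A_i^+A_i\theta_i\in\ker A_i$. Therefore (\ref{eq:rho}) gives
\begin{equation}\label{eq:elim}
\Pi_iB_i\varphi=\Pi_i\rho_i,\qquad F\varphi=\Pi\Big(\rho_0-\sum_iD_i'A_i^+\rho_i\Big).
\end{equation}
The reduced blocks come from a finite list that is computable from $k$ and $\Delta$. The same then holds for the subspaces $D_i'\ker A_i$ and for all sums of such subspaces. Consequently, the matrices $\Pi_i$, $\Pi$ and $\Pi D_i'A_i^+$ have bounded entries and a bounded common denominator $\delta_0$.

Call the rows of $C''$ and of the matrices $\delta_0\Pi_iB_i$ \emph{short}, and the $r$ rows of $\delta_0F$ \emph{long}. All these rows are integral, and by (\ref{eq:rho}) and (\ref{eq:elim}) so are their products with $\varphi$. For a bounded $\gamma$, the entries of short rows are at most $\gamma$ and those of long rows at most $\gamma N$ in absolute value.

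We claim that these rows span $\R^{p'}$. Suppose that they all annihilate $\xi$, and put $\eta_i=-A_i^+B_i\xi$. Then $B_i\xi+A_i\eta_i=\Pi_iB_i\xi=0$. Moreover, $F\xi=0$ means that $C'\xi+\sum_iD_i'\eta_i$ lies in $U$, so it equals $\sum_iD_i'w_i$ for some $w_i\in\ker A_i$. As $C''\xi=0$, we obtain $(\xi,\eta_1-w_1,\ldots,\eta_N-w_N)\in\ker H$. Hence $\xi=0$, which proves the claim.

Let $G$ consist of $p'$ independent rows among the short and long ones. At most $\min\{p',r\}\leq m$ of them are long. \eoproof

{\bf Proof of Theorem \ref{thm:list}.}
Let $q=|\det G|$, with $q=1$ if $p'=0$. Then $q\leq k!\gamma^kN^m$, and $q\varphi$ is integral by Cramer's rule. Let $m'\leq m$ be the number of long rows of $G$. Complete the $p'-m'$ short rows of $G$ by $m'$ unit rows to a nonsingular matrix $W$. Since $0\leq\varphi<1$, we have
\[
\varphi=W^{-1}\begin{pmatrix}a\\h/q\end{pmatrix},\qquad a\in\Z^{p'-m'},\quad\|a\|_\infty\leq k\gamma,\quad h\in\{0,\ldots,q-1\}^{m'}.
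\]
There are boundedly many choices for the support of $\varphi$, for $m'$, for $W$ and for $a$. There are at most $gN^m$ choices for $q$, and then at most $gN^{m^2}$ choices for $h$.

It remains to control the denominators in the bricks. Let $\delta$ be the least common multiple of the nonzero determinants of integer matrices of order at most $k^2$ with entries in $[-\Delta,\Delta]$. This number is bounded. For a rigid brick, $qA_i\theta_i$ is integral by (\ref{eq:rho}), and so $\delta q\theta_i$ is integral.

By Lemma \ref{lem:rigid}, the non-rigid bricks occupy at most $rk\leq k^2$ columns of $H$, and these columns are independent. Their contribution to the integral vector $H(\varphi,\theta_1,\ldots,\theta_N)$ becomes integral after multiplication by $\delta q$, because all other contributions do. By Cramer's rule, $\delta^2q\theta_i$ is integral for these bricks too. Thus $Qz$ is integral for $Q=\delta^2q$.

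We enumerate all the above choices, form $(\varphi,\delta^2q)$, and discard the pairs that violate the conditions on a pair in the theorem. \eoproof

\subsection{The algorithm}

We use the following result on pure integer programs.

\begin{theorem}[{\cite[Theorem 2]{KLL}}]\label{thm:KLL}
Consider a $4$-block integer program with integer bounds $l,u$, a separable convex objective given by a comparison oracle, and block dimensions at most $k$. Let the entries of all $A_i$ and $D_i$ be at most $\Delta$ in absolute value, while $C$ and the $B_i$ are arbitrary integer matrices. Then one can find an optimal solution, or report infeasibility, with $g(k,\Delta)\,N\log^{O(1)}(2+N+\|u-l\|_\infty)$ operations.
\end{theorem}

For linear objectives, \cite[Theorem 1.1]{JOW} solves the same programs in time $g(k,\Delta)|I|^{O(1)}$, where $|I|$ is the binary encoding length. Our reduction preserves linearity. For linear $f$ it therefore also gives the bit complexities $gN^{\efeas}|I|^{O(1)}$ and $gN^{\eopt}|I|^{O(1)}$.

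Two devices in the reduction have precedents. Enumerating information about the first stage is central to \cite{HKW10} and, in the form of residues, to \cite{CKLPP}. Sums over bricks are used in \cite{CCZ,Lig} to move large coefficients out of the linking blocks.

We return to the unreduced matrix $H$ and fix a pair $(\varphi,Q)$ from Theorem \ref{thm:list}. Let $B_i^\circ$ be $B_i$ with the columns of integer variables replaced by zeros, so that $B_i^\circ\varphi=B_i\varphi$.

A \emph{pattern} is a tuple $\omega=(A_\omega,B_\omega,D_\omega,\chi_\omega,\rho_\omega)$. Its first three members are integer matrices of the formats of $A_i,B_i,D_i$ with entries in $[-\Delta,\Delta]$. Further, $\chi_\omega\in\{0,1\}^{n_A}$, and $\rho_\omega\in\Z^{d_A}$ satisfies $\|\rho_\omega\|_\infty\leq2k\Delta$. The number of patterns is bounded. Each pattern defines a polytope
\[
\Theta_\omega=\{\theta:\ 0\leq\theta\leq\chi_\omega,\ A_\omega\theta+B_\omega\varphi=\rho_\omega\}.
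\]
The pattern \emph{fits} brick $i$ if $(A_\omega,B_\omega,D_\omega)=(A_i,B_i^\circ,D_i)$ and $\chi_\omega$ vanishes on the integer variables of that brick. Suppose that $z$ is feasible with $x-\lfloor x\rfloor=\varphi$, and let $\theta_i=y_i-\lfloor y_i\rfloor$. Then the \emph{pattern of brick $i$ in $z$} is
\[
\omega=\big(A_i,\ B_i^\circ,\ D_i,\ \lceil y_i\rceil-\lfloor y_i\rfloor,\ A_i\theta_i+B_i\varphi\big).
\]
It fits brick $i$, and $\theta_i\in\Theta_\omega$.

Given a set $\Omega$ of patterns and a set $E\subseteq[N]$ with $|E|\leq r$, we define a system $S(\varphi,Q,E,\Omega)$. Each brick $i\notin E$ has an integer vector $\hat y_i$ and binary variables $s_{i\omega}$ for $\omega\in\Omega$. We fix $s_{i\omega}=0$ unless $\omega$ fits brick $i$. The first-stage variables are
\begin{itemize}
\item $\hat x\in\Z^{n_B}$ and $w\in\Z^{d_C}$,
\item $n_\omega\in\{0,\ldots,N\}$ and $\sigma_\omega\in Q^{-1}\Z^{n_A}$ for $\omega\in\Omega$,
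\item $y_i\in Q^{-1}\Z^{n_A}$ for $i\in E$, with the original integrality conditions.
\end{itemize}
For $i\notin E$ we impose the local constraints
\begin{equation}\label{eq:local}
\begin{gathered}
\sum_\omega s_{i\omega}=1,\qquad B_i\hat x+A_i\hat y_i+\sum_\omega s_{i\omega}\rho_\omega=b_i,\\
l_i\leq\hat y_i,\qquad \hat y_i+\sum_\omega s_{i\omega}\chi_\omega\leq u_i .
\end{gathered}
\end{equation}
The bricks are linked by
\begin{equation}\label{eq:link}
\sum_{i\notin E}D_i\hat y_i=w,\qquad\sum_{i\notin E}s_{i\omega}=n_\omega\quad(\omega\in\Omega).
\end{equation}
The remaining constraints contain first-stage variables only:
\begin{gather}
0\leq\sigma_\omega\leq n_\omega\chi_\omega,\qquad A_\omega\sigma_\omega=n_\omega(\rho_\omega-B_\omega\varphi)\qquad(\omega\in\Omega),\label{eq:sigma}\\
C(\hat x+\varphi)+w+\sum_\omega D_\omega\sigma_\omega+\sum_{i\in E}D_iy_i=b_0,\qquad l_0\leq\hat x+\varphi\leq u_0,\label{eq:top}\\
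B_i(\hat x+\varphi)+A_iy_i=b_i,\qquad l_i\leq y_i\leq u_i\qquad(i\in E).\label{eq:exc}
\end{gather}
As $\varphi$ is a constant, all constraints are linear.

\begin{lemma}\label{lem:system}
The system $S(\varphi,Q,E,\Omega)$ has the following properties.
\begin{itemize}
\item[(a)] Every solution yields a feasible solution of $\MIP$ by setting $x=\hat x+\varphi$ and, for $i\notin E$ with $s_{i\omega}=1$, $y_i=\hat y_i+\sigma_\omega/n_\omega$.
\item[(b)] Let $z$ be feasible for $\MIP$, with $x-\lfloor x\rfloor=\varphi$ and $Qz$ integral. Suppose that the patterns in $z$ of all bricks $i\notin E$ lie in $\Omega$. Then the system has a solution that selects these patterns, has $\hat x=\lfloor x\rfloor$ and $\hat y_i=\lfloor y_i\rfloor$, and agrees with $z$ on the bricks in $E$.
\item[(c)] One can minimize a separable convex function over the system, or detect that it is infeasible, with $gNL^{O(1)}$ operations.
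\end{itemize}
\end{lemma}

In (c), a comparison of two objective values counts as one operation. We return to its cost below.

\boproof
(a) If $s_{i\omega}=1$, then $n_\omega\geq1$, and $\sigma_\omega/n_\omega\in\Theta_\omega$ by (\ref{eq:sigma}). Since $\omega$ fits brick $i$, the vector $y_i$ satisfies the integrality conditions. By (\ref{eq:local}) it satisfies its bounds and $B_ix+A_iy_i=b_i$. If $n_\omega=0$, then $\sigma_\omega=0$. Hence $\sum_{i\notin E}D_iy_i=w+\sum_\omega D_\omega\sigma_\omega$, and (\ref{eq:top}) and (\ref{eq:exc}) give the remaining constraints of $\MIP$.

(b) Define $w$ and $n_\omega$ by (\ref{eq:link}). Let $\sigma_\omega$ be the sum of the $\theta_i$ over the bricks $i\notin E$ with pattern $\omega$. Adding the relations $\theta_i\in\Theta_\omega$ gives (\ref{eq:sigma}). The inequalities in (\ref{eq:local}) hold because $l_i$ and $u_i$ are integral. The other constraints restate the feasibility of $z$.

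(c) Write each variable that ranges over $Q^{-1}\Z$ as an integer variable divided by $Q$. Multiply (\ref{eq:sigma})--(\ref{eq:exc}) by $Q$, count them among the linking rows, and add slack variables. The result is a $4$-block integer program with bounded block dimensions. Its second-stage variables occur only in (\ref{eq:local}) and (\ref{eq:link}), where their coefficients are at most $2k\Delta$ in absolute value. Every variable can be confined to an explicit interval of length at most $gNQ(1+\|u-l\|_\infty)$, and the logarithm of this length is at most $gL$. So Theorem \ref{thm:KLL} applies. \eoproof

{\bf Proof of Theorem \ref{thm:main}.}
For (a), let $E=\emptyset$, let $\Omega$ be the set of all patterns, and solve $S(\varphi,Q,E,\Omega)$ for every pair in the list. If $\MIP$ is feasible, then one of these systems is feasible by Lemma \ref{lem:basic}, Theorem \ref{thm:list} and Lemma \ref{lem:system}(b). Any solution found gives a feasible point by Lemma \ref{lem:system}(a). There are at most $gN^{m(m+1)}$ systems.

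For (b), suppose first that $p=0$. Then the list has bounded length and every $Q$ in it is bounded, so we may scale as in \cite{BKO}. For each $Q$, substitute $z_j=z_j'/Q$ with $z_j'\in\Z$ for the continuous variables, multiply all equations by $Q$, and apply Theorem \ref{thm:KLL}. The best solution found is optimal.

Now let $p\geq1$. The averaging in Lemma \ref{lem:system}(a) may change the objective value, because bricks with the same pattern may have different costs. We therefore let $\Omega$ consist only of those patterns for which $\Theta_\omega\neq\emptyset$ and the columns of $A_\omega$ in the support of $\chi_\omega$ are independent. For these, $\Theta_\omega$ is a single point $\theta_\omega$, found by Gaussian elimination. A solution of the system with $s_{i\omega}=1$ then yields $y_i=\hat y_i+\theta_\omega$.

To write the cost of this point as a separable convex function, we use the threshold formula familiar from the Lov\'asz extension \cite{Lov}. Let $0=\tau_0<\tau_1<\cdots<\tau_T=1$ list the numbers $0$, $1$ and all components of the vectors $\theta_\omega$. The number $T$ is bounded. To each brick $i\notin E$ add the integer variables
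\[
v_{ijt}=\hat y_{ij}+\sum_{\omega:\ \theta_{\omega j}\geq\tau_t}s_{i\omega}\qquad(j\in[n_A],\ t\in[T]).
\]
These are defined by boundedly many local equations with coefficients $0,\pm1$, and they lie between $l_{ij}$ and $u_{ij}$. So Lemma \ref{lem:system}(c) remains valid. Let $f_{ij}$ be the summand of $f$ for $y_{ij}$. If $s_{i\omega}=1$, then
\begin{align*}
\sum_{t=1}^T(\tau_t-\tau_{t-1})f_{ij}(v_{ijt})
&=\theta_{\omega j}f_{ij}(\hat y_{ij}+1)+(1-\theta_{\omega j})f_{ij}(\hat y_{ij})\\
&=f_{ij}(\hat y_{ij}+\theta_{\omega j}).
\end{align*}
The last step holds for a continuous variable because $f_{ij}$ is affine between consecutive integers, and for an integer variable because $\theta_{\omega j}=0$. Sum the left-hand sides over $i\notin E$ and $j$, and add the costs of $\hat x+\varphi$ and of the bricks in $E$. This gives a separable convex function $\tilde f$. Its value at any solution of the system is the value of $f$ at the point given by Lemma \ref{lem:system}(a).

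Minimize $\tilde f$ for every pair $(\varphi,Q)$ in the list and every $E\subseteq[N]$ with $|E|\leq r$, and return the best point. To see that it is optimal, take a basic optimal solution $z$ and its pair from Theorem \ref{thm:list}. Let $E$ be its set of non-rigid bricks, so that $|E|\leq r$ by Lemma \ref{lem:rigid}. The patterns of the other bricks lie in $\Omega$, and their fractional parts are the corresponding points $\theta_\omega$. Thus the solution from Lemma \ref{lem:system}(b) yields $z$ itself. In total we solve at most $gN^{m(m+1)+r}$ programs.

Finally, we account for the objective oracle. As in \cite{HKW10,KLL}, a query about the objective at a whole vector counts as one oracle call; in our setting it returns the sum of the values $f_j(z_j)$, interpolated linearly between integers. A value of $\tilde f$ is a convex combination, with weights $\tau_t-\tau_{t-1}$, of $T$ such values of $f$. So each comparison in Theorem \ref{thm:KLL} costs boundedly many operations, and the stated bound follows. (If every summand $f_j$ is charged separately, the bound in (b) grows by at most one factor $N$.) \eoproof

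\subsection{The lower bounds}

We will use two elementary facts.
\begin{itemize}
\item[(F1)] Let $R\geq2$ be an integer. If integers $c_j$ with $|c_j|<R$ satisfy $\sum_jc_jR^{-j}=0$, then all $c_j$ vanish. Otherwise the last nonzero $c_j$ would be divisible by $R$.
\item[(F2)] If $s\in\{0,1\}^M$ has $n$ ones, then $\sum_t(2t-1)s_t\geq n^2$. Equality holds exactly when $s$ is a \emph{prefix}, that is, when its ones come first.
\end{itemize}
All our reductions start from the following problem.

$\Walk_\kappa$: Given $M\geq2$, steps $d_{at}\in\{0,\pm e_1,\ldots,\pm e_\kappa\}\subseteq\Z^\kappa$ for $a\in[\kappa]$ and $t\in[M]$, and a target $h\in\Z^\kappa$ with $\|h\|_1\leq M$, decide whether there are prefixes $s_1,\ldots,s_\kappa\in\{0,1\}^M$ with
\begin{equation}\label{eq:walk}
\sum_{a,t}s_{at}d_{at}=h.
\end{equation}
In words, we must stop $\kappa$ lattice walks so that their positions add up to $h$. This is a form of the vector sum problem, and the next proof adapts the standard reductions to that problem \cite{ALW,PW}.

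\begin{lemma}\label{lem:walk}
$\Walk_\kappa$ is W[1]-hard with parameter $\kappa$. Under ETH there is $\varepsilon_0>0$ such that, for every sufficiently large fixed $\kappa$, it cannot be solved in time $O(M^{\varepsilon_0\kappa})$.
\end{lemma}

\boproof
Suppose that we must decide whether $h'\in V_1+\cdots+V_\kappa$, where $\emptyset\neq V_a\subseteq\Z^{\kappa-1}$, $|V_a|\leq Y$, and all entries are at most $Z$ in absolute value. After translating the sets and the target, we may assume $0\in V_a$. Let walk $a$ start at the origin and visit the points $(v,0)$, $v\in V_a$, one after another. Between two visits it raises its last coordinate to $1$, moves by unit steps in the other coordinates, and lowers the last coordinate again. Put $h=(h',0)$, and pad the walks with zero steps to a common length $M=O(\kappa^2YZ)$ with $M\geq\|h\|_1$. To reach $h$, every walk must stop with last coordinate $0$, that is, in $V_a\times\{0\}$. Hence the two instances are equivalent.

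To find a clique of size $c\geq2$ in a graph on $[n]$ with at least one edge, take $\kappa=c^2$ and use one coordinate for each ordered pair of distinct $i,j\in[c]$. For each $i$ take the set $\{v\sum_{j\neq i}e_{(i,j)}:v\in[n]\}$. For each $i<j$ take the set $\{-ve_{(i,j)}-v'e_{(j,i)}:v,v'\text{ adjacent}\}$. Fill up with zero coordinates and sets $\{0\}$. The sum of the sets contains $0$ exactly when the clique exists. This proves W[1]-hardness.

For the second claim, consider a 3-SAT formula. Write each clause as $\ell_1+\ell_2+\ell_3-z'-z''=1$, where the $\ell_i$ are the values of its literals and $z',z''$ are new binary variables. We obtain $\nu$ binary variables and at most $\nu$ equations. By ETH and the sparsification lemma \cite{IPZ}, there is $c_0>0$ such that these systems cannot be solved in time $O(2^{c_0\nu})$.

Put $\lambda=\lceil\nu/(\kappa-1)\rceil$. Divide the equations into $\kappa-1$ groups of size at most $\lambda$, and add up each group with weights $1,4,4^2,\ldots$. The two sides of an original equation differ by at most $3$, so by (F1) the new system is equivalent to the old one. Divide the variables into $\kappa$ groups of size at most $\lambda$, and let $V_a$ be the set of possible contributions of group $a$ to the new equations. Then $Y\leq2^\lambda$ and $Z=O(4^\lambda)$, so $M=O(8^\lambda)$ for fixed $\kappa$. With $\varepsilon_0=c_0/6$ we get $M^{\varepsilon_0\kappa}=O(2^{c_0\nu})$. For large $\kappa$ the construction also takes time $O(2^{c_0\nu})$, and the claim follows. \eoproof

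Next we show how to write products with identical blocks. A \emph{product system} has continuous variables $\xi_1,\ldots,\xi_p\in[0,1]$, $N$ binary variables, some of which may be fixed to $1$, and $d$ equations with integer right-hand sides. Each left-hand side is a sum of terms $\pm s\eta$. Here $s$ is one of the binary variables, and $\eta$ is the constant $1$, one of the $\xi_j$, or a variable in $[0,1]$ that occurs nowhere else. Each binary variable occurs in at most four terms. A summand $c\,\xi_j$ with $c\in\Z$ can be written with $|c|$ fixed binary variables.

\begin{lemma}\label{lem:product}
For all $p$ and $d$ there are $\{0,\pm1\}$-blocks $A,B,C,D$ with dimensions $O(p+d)$, with $p$ first-stage variables and with $d$ linking rows, such that every product system with these $p$ and $d$ is modeled by $N$ bricks and suitable integer bounds and right-hand sides. Every product $s\eta$ is a variable of the model.
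\end{lemma}

\boproof
The $\xi_j$ are the first-stage variables, and $C=0$. A brick consists of a binary variable $s$ and four copies of the following \emph{channel}. A channel has continuous variables $\eta,\pi\in[0,1]$, $\alpha_j\in[-1,1]$ for $j\in[p]$, and $\beta_i^+,\beta_i^-\in[0,1]$ for $i\in[d]$. Its constraints are
\begin{gather*}
\pi\leq s,\qquad\pi\leq\eta,\qquad\pi\geq s+\eta-1,\\
\eta-\xi_j=\alpha_j\quad(j\in[p]),\qquad\pi=\sum_{i=1}^d(\beta_i^++\beta_i^-),
\end{gather*}
where the inequalities are written with slack variables in $[0,1]$. The variable $\beta_i^\pm$ enters linking row $i$ with coefficient $\pm1$.

The inequalities force $\pi=s\eta$. Everything else is selected through the bounds. We fix $\alpha_j=0$ to get $\eta=\xi_j$, or fix $\eta=1$, or leave $\eta$ free. We choose the row and the sign of the term by fixing all but one of the $\beta_i^\pm$ to zero. In an unused channel we fix $\eta=0$. \eoproof

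By (F2), we can force the $s_a$ to be prefixes once we can subtract the squares of the numbers
\[
n_a=\sum_{t=1}^Ms_{at}
\]
from a linear objective. Concave quadratic objectives are a known source of hardness for block-structured programs, see for example \cite{KKLMO}. Our task is to produce one from linear constraints. The first construction spends one linking row on each square.

\begin{lemma}\label{lem:one}
$\Walk_\kappa$ reduces to linear optimization over a fixed family with $p=1$, with $3\kappa+1$ linking rows, with block dimensions $O(\kappa)$, and with $N=O(\kappa M)$.
\end{lemma}

\boproof
Take a continuous variable $\xi$ and binary variables $s_{at}$. For $a\in[\kappa]$ and $v\in\{0,\ldots,M\}$, take a binary variable $w_{av}$ and a variable $\eta_{av}\in[0,1]$. Impose the $\kappa$ equations (\ref{eq:walk}) and
\[
M\xi=1,\qquad\sum_vw_{av}=1,\qquad\sum_vw_{av}\eta_{av}=\sum_ts_{at}\xi\qquad(a\in[\kappa]).
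\]
This is a product system, and in the model of Lemma \ref{lem:product} the objective
\[
\sum_{a,t}(2t-1)s_{at}+\sum_{a,v}\big(v^2w_{av}-2vM\,w_{av}\eta_{av}\big)
\]
is linear. A feasible solution amounts to a solution $s$ of (\ref{eq:walk}) together with an arbitrary index $v_a$ for each $a$, namely the one with $w_{av_a}=1$. It has $\eta_{av_a}=n_a/M$, so its value is
\[
\sum_a\Big(\sum_t(2t-1)s_{at}-n_a^2\Big)+\sum_a(v_a-n_a)^2.
\]
By (F2), a feasible solution of value at most $0$ exists exactly when (\ref{eq:walk}) has a solution in prefixes. \eoproof

The second construction obtains $\mu^2$ squares from $O(\mu)$ rows. It stores each row of a $\mu\times\mu$ matrix in the digits of one continuous variable, as in Kronecker substitution, and computes the Gram matrix of the columns.

\begin{lemma}\label{lem:gram}
Let $\kappa=\mu^2$. Then $\Walk_\kappa$ reduces to each of the following problems, with $p=2\mu$, $r=4\mu$ and $N=O(\kappa^2M^2)$:
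\begin{itemize}
\item[(a)] linear optimization over a fixed family with $4\mu$ linking rows and block dimensions $O(\mu)$;
\item[(b)] feasibility for a fixed family with block dimensions $O(\mu^2)$.
\end{itemize}
\end{lemma}

\boproof
Index both the walks and the coordinates of $\Z^\kappa$ by pairs in $[\mu]^2$, and put $R=2\kappa M^2$. Take continuous variables $\xi_1,\ldots,\xi_\mu,\psi_1,\ldots,\psi_\mu\in[0,1]$, and let $\xi_0$ denote the constant $1$. Take binary variables $s_{at}$, and binary variables $w_{j\ell t}$ for $j,\ell\in[\mu]$ and $t\in[R-1]$. With the abbreviations $n_a=\sum_ts_{at}$ and $w_{j\ell}=\sum_tw_{j\ell t}$, impose
\begin{align}
R\xi_j&=\xi_{j-1}&&(j\in[\mu]),\label{eq:r1}\\
\sum_j\Big(\sum_{a,t}s_{at}d_{at}-h\Big)_{(i,j)}\xi_j&=0&&(i\in[\mu]),\label{eq:r2}\\
\sum_\ell n_{(i,\ell)}\xi_\ell&=\psi_i&&(i\in[\mu]),\label{eq:r3}\\
\sum_in_{(i,j)}\psi_i&=\sum_\ell w_{j\ell}\xi_\ell&&(j\in[\mu]).\label{eq:r4}
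\end{align}
After expansion, each $s_{at}$ occurs in at most three terms and each $w_{j\ell t}$ in one. The summands without a binary variable need $O(\mu R+M)$ fixed ones. So this is a product system with $4\mu$ equations and $N=O(\kappa^2M^2)$.

Equations (\ref{eq:r1}) say that $\xi_j=R^{-j}$. The coefficients in (\ref{eq:r2}) are integers of absolute value at most $(\kappa+1)M<R$, so by (F1) these equations are equivalent to (\ref{eq:walk}). Equations (\ref{eq:r3}) define numbers $0\leq\psi_i\leq M/(R-1)\leq1$. Substituting them into (\ref{eq:r4}) gives
\[
\sum_\ell\Big(\sum_in_{(i,j)}n_{(i,\ell)}-w_{j\ell}\Big)R^{-\ell}=0\qquad(j\in[\mu]).
\]
Both numbers in the parentheses lie in $\{0,\ldots,R-1\}$. By (F1), the equations hold exactly when $w_{j\ell}=\sum_in_{(i,j)}n_{(i,\ell)}$ for all $j$ and $\ell$. Thus a binary vector $s$ extends to a solution if and only if it satisfies (\ref{eq:walk}), and every solution has
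\begin{equation}\label{eq:trace}
\sum_jw_{jj}=\sum_an_a^2 .
\end{equation}

For (a), apply Lemma \ref{lem:product} and minimize $\sum_{a,t}(2t-1)s_{at}-\sum_jw_{jj}$. By (\ref{eq:trace}) and (F2), a feasible solution of value at most $0$ exists exactly when (\ref{eq:walk}) has a solution in prefixes.

For (b), we must do without the large coefficients $2t-1$. Make the $n_a$ integer first-stage variables in $[0,M]$, defined by $\kappa$ new linking rows $n_a=\sum_ts_{at}$. Give the brick of $s_{at}$ two integer variables $y_{at}=y_{at}'\in[0,M]$ with
\begin{equation}\label{eq:y}
y_{at}\geq n_a-t+1-s_{at},
\end{equation}
and add the linking row
\begin{equation}\label{eq:last}
\sum_{a,t}(y_{at}+y_{at}')+\sum_an_a=\sum_jw_{jj}.
\end{equation}
Summing (\ref{eq:y}) over $t\leq n_a$ shows that
\[
2\sum_ty_{at}+n_a\ \geq\ n_a^2+2\Big(n_a-\sum_{t\leq n_a}s_{at}\Big)\ \geq\ n_a^2 .
\]
By (\ref{eq:trace}) and (\ref{eq:last}), equality must hold throughout for every $a$, so every $s_a$ is a prefix. Conversely, for prefixes the values $y_{at}=\max\{0,n_a-t\}$ satisfy (\ref{eq:y}) and (\ref{eq:last}). Hence the extended system is feasible exactly when the instance of $\Walk_\kappa$ is solvable.

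It remains to check that the blocks can be kept identical. Give every brick integer variables $y=y'$, both entering (\ref{eq:last}), and the rows $y+s-n_a=\alpha_a'$ for all $a$, with $\alpha_a'\in[-M,M+1]$. These rows impose no restriction. In the brick of $s_{at}$, raise the lower bound of $\alpha_a'$ to $1-t$, which gives (\ref{eq:y}). In the bricks of the other binary variables fix $y=0$.

The variables $s_{at}$ and $w_{jjt}$ enter the new linking rows through a spare channel with $\eta=1$. So the variables $\beta_i^\pm$ of these $\kappa+1$ rows can be declared integer in all bricks. Only the $4\mu$ rows (\ref{eq:r1})--(\ref{eq:r4}) then contain continuous second-stage variables. \eoproof

{\bf Proof of Theorem \ref{thm:lower}.}
The instances in Lemmas \ref{lem:one} and \ref{lem:gram} are constructed in time $(\kappa M)^{O(1)}$, their numbers have size $O(N^2)$, and their blocks depend only on $\kappa$. We can make $\kappa$ a square by adding zero walks and zero coordinates. Thus (c) follows from Lemma \ref{lem:walk}.

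Now assume ETH, and let $p$ and $r$ be given. Put $\mu=\lfloor m/4\rfloor$, so that $2\mu\leq p$ and $4\mu\leq r$. For fixed $\mu$ we have $N=O(M^2)$ in Lemma \ref{lem:gram}. If $m$ is large, Lemma \ref{lem:walk} therefore excludes time $O(N^{\varepsilon_0\mu^2/2})$ for both families of that lemma. Since $\mu^2=\Omega(m(m+1))$, this proves (a). It also proves (b) when $m(m+1)\geq\eopt/2$.

In the remaining case of (b) we have $p\geq1$ and $r\geq\eopt/2$. Apply Lemma \ref{lem:one} with $\kappa=\lfloor(r-1)/3\rfloor$. As $N=O(M)$, Lemma \ref{lem:walk} excludes time $O(N^{\varepsilon_0\kappa})$, and $\kappa=\Omega(\eopt)$. In both cases the family has at most $r$ linking rows and block dimensions $O(r)$. \eoproof

\begin{thebibliography}{99}
\setlength{\parskip}{0pt}

\bibitem{ALW} A. Abboud, K. Lewi, R. Williams. Losing weight by gaining edges. ESA 2014; arXiv:1311.3054.

\bibitem{BKLO} C. Brand, M. Kouteck\'y, A. Lassota, S. Ordyniak. Sometimes, convex separable optimization is much harder than linear optimization, and other surprises. arXiv:2111.08048.

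\bibitem{BKO} C. Brand, M. Kouteck\'y, S. Ordyniak. Parameterized algorithms for MILPs with small treedepth. AAAI 2021; numbering as in arXiv:1912.03501.

\bibitem{CCZ} L. Chen, H. Chen, G. Zhang. Block-structured integer programming: Can we parameterize without the largest coefficient? arXiv:2011.02826.

\bibitem{CKXS} L. Chen, M. Kouteck\'y, L. Xu, W. Shi. New bounds on augmenting steps of block-structured integer programs. ESA 2020; arXiv:1805.03741.

\bibitem{CKLPP} J. Cslovjecsek, M. Kouteck\'y, A. Lassota, M. Pilipczuk, A. Polak. Parameterized algorithms for block-structured integer programs with large entries. TheoretiCS, 2025; arXiv:2311.01890.

\bibitem{GGS} R. Gollmer, U. Gotzes, R. Schultz. A note on second-order stochastic dominance constraints induced by mixed-integer linear recourse. Math. Program. 126, 2011.

\bibitem{HKW10} R. Hemmecke, M. K\"oppe, R. Weismantel. A polynomial-time algorithm for optimizing over $N$-fold $4$-block decomposable integer programs. IPCO 2010; arXiv:0911.4055.

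\bibitem{HKW14} R. Hemmecke, M. K\"oppe, R. Weismantel. Graver basis and proximity techniques for block-structured separable convex integer minimization problems. Math. Program. 145, 2014.

\bibitem{IPZ} R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? J. Comput. System Sci. 63, 2001.

\bibitem{JOW} K. Jansen, F. Ohnesorge, C. Wambsganz. A fixed-parameter algorithm for 4-block integer programming. arXiv:2609.23711, 2026.

\bibitem{KKLMO} D. Knop, M. Kouteck\'y, A. Levin, M. Mnich, S. Onn. Multitype integer monoid optimization and applications. arXiv:1909.07326.

\bibitem{KLL} M. Kouteck\'y, A. Lassota, K. Ligthart. 4-block integer programming is in FPT. arXiv:2609.26746, 2026.

\bibitem{LL} A. Lassota, K. Ligthart. Solving 4-block integer linear programs faster using affine decompositions of the right-hand sides. arXiv:2601.23083, 2026.

\bibitem{Lig} K. Ligthart. Value functions of separable convex integer programs are periodically convex. arXiv:2606.30330, 2026.

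\bibitem{Lov} L. Lov\'asz. Submodular functions and convexity. In: Mathematical Programming: The State of the Art, Springer, 1983.

\bibitem{McC} G. P. McCormick. Computability of global solutions to factorable nonconvex programs: Part I. Math. Program. 10, 1976.

\bibitem{OPW} T. Oertel, J. Paat, R. Weismantel. A colorful Steinitz lemma with applications to block integer programs. arXiv:2201.05874.

\bibitem{PW} M. P\u{a}tra\c{s}cu, R. Williams. On the possibility of faster SAT algorithms. SODA 2010.

\end{thebibliography}

\end{document}
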